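# On the number of layered nearest neighbours and Shannon's mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two points of a sample are layered nearest neighbours (LNN) when the axis-parallel rectangle they span is free of other sample points. Biau and Devroye found that, to first order, the expected number of LNN does not depend on the underlying density. We show that the density appears at the next order, through Shannon information. In the plane, the average number of LNN is $4(\log n+\gamma-2-I)+o(1)$, where $I$ is the mutual information of the two coordinates. As a lower bound, this holds for every density. Equality holds, with no smoothness, when the copula density is bounded away from zero and lies in $L^q$ for some $q>3/2$. The first condition cannot be dropped, and $3/2$ cannot be lowered. If a rectangle is counted only when its mirror image is also empty, both conditions disappear: the count recovers $I$ almost surely whenever $I$ is finite. This gives a strongly consistent rank estimate of mutual information with no smoothing parameter. For positive Hölder densities in dimension $d$, the role of $I$ is played by Han's dual total correlation.

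## 1 Introduction

Let $\mathbf X,\mathbf X_1,\dots,\mathbf X_n$ be independent random vectors of $\mathbb R^d$, $d\ge2$, with common density $f$. We call $\mathbf X_i$ a *layered nearest neighbour* (LNN) of $\mathbf x$ when no other observation falls in the axis-parallel box with opposite corners $\mathbf x$ and $\mathbf X_i$. Write $L_n(\mathbf x)$ for the number of LNN of $\mathbf x$. Write $\bar L_n$ for the average over $i$ of the number of LNN of $\mathbf X_i$ among the remaining observations, so that $\mathbb E\bar L_n=\mathbb EL_{n-1}(\mathbf X)$.

For independent coordinates, these numbers are governed by the theory of maxima of random vectors (Barndorff-Nielsen and Sobel [4], Bai et al. [3]). In the plane, the expected number of LNN pairs is then the expected cost of quicksort (Felsner [10]). The same count is the degree of a permutation in the Hasse diagram of the Bruhat order (Adin and Roichman [1]), and the size of the rectangle-of-influence graph (Ashur and Har-Peled [2]).

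Biau and Devroye [6], motivated by random forests, asked what happens for an arbitrary density. For almost everywhere continuous $f$, they obtained
$$\mathbb EL_n(\mathbf x)\sim \frac{2^d(\log n)^{d-1}}{(d-1)!}$$
at almost all $\mathbf x$ with respect to the law of $\mathbf X$. This formula carries no trace of $f$, and so leaves open how dependence between the coordinates affects the count.

Our first purpose is to answer this question. In the plane, the answer is
$$\bar L_n=4(\log n+\gamma-2-I)+o(1),\qquad I=\int f\log\frac{f}{f_1f_2},$$
where $f_1,f_2$ are the marginal densities and $\gamma$ is Euler's constant. Thus each nat of mutual information costs the average point four neighbours. In section 2 we prove that the inequality "$\ge$" holds for all densities, and that equality holds under conditions on the size of the copula density alone. The difficulty is that the LNN are spread over about $\log n$ scales, and the errors made at all these scales must add up to $o(1)$. Differentiation theorems for integrals are too weak for this. We bound the error at each scale by the information revealed around that scale, and add the bounds with the chain rule.

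Our second purpose is statistical. Equality can fail when two groups of points face each other across a nearly empty region. We remove this effect by requiring that the mirror image of the rectangle be empty too. The average number $\bar M_n$ of such *mirrored* LNN satisfies
$$\log(n/2)+\gamma-\bar M_n/2\to I\quad\text{almost surely}$$
for **every** distribution with finite mutual information (section 3).

The usual estimates of $I$ are of another kind. Partitioning estimates are consistent under weak assumptions, but need a choice of cell sizes (Silva and Narayanan [16]). The estimate of Kraskov et al. [14] uses nearest neighbour distances, and was analysed under smoothness and tail conditions by Gao et al. [11]. For the related Kozachenko–Leonenko entropy estimate, Devroye and Györfi [9] prove consistency without smoothness, and Berrett et al. [5] prove efficiency of a weighted version for smooth densities. Closer in spirit is the rank coefficient of Chatterjee [8], which has no parameter and converges without regularity assumptions, though not to $I$. We know of no earlier result linking the number of empty rectangles to mutual information.

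Section 4 treats general $d$, where we assume Hölder continuity, and gives a rate of convergence. Technical lemmas are deferred to section 5. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The concentration inequalities that we use can be found in [7].

## 2 The number of LNN in the plane

### 2.1 Results

The LNN depend only on ranks. We therefore transform both marginals to the uniform law on $[0,1]$, and write $(U,V)$ for the transformed vector. Our only standing assumption is that $(U,V)$ has a density $c$, the copula density. Then $I=\iint c\log c\in[0,\infty]$.

**Theorem 2.1** *(i) For every $c$, almost surely,*
$$\liminf_{n\to\infty}\,(\bar L_n-4\log n)\ge4(\gamma-2-I).$$
*(ii) If $c\ge c_0>0$ and $\iint c^q<\infty$ for some $q>3/2$, then*
$$\mathbb E\left|\bar L_n-4(\log n+\gamma-2-I)\right|\to0 .$$

The next proposition shows that the assumptions in (ii) are close to the best possible. We leave the endpoint $q=3/2$ open.

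**Proposition 2.1** *(i) There is a copula density $c\le2$ for which $\liminf(\mathbb E\bar L_n-4\log n)>4(\gamma-2-I)$.*

*(ii) There is a copula density $c\ge1/2$, belonging to $L^q$ for all $q<3/2$, for which $\limsup\mathbb E\bar L_n/\log n=\infty$.*

The arguments will serve again in section 3, so we set them up for two kinds of rectangles. Number the sample so that $U_1<\dots<U_n$. For $i\ne j$, define the *window* $J_{ij}\subset\{1,\dots,n\}$ by one of the rules
$$\begin{aligned}
J_{ij}&=\{k: k\text{ lies strictly between }i\text{ and }j\}&&\text{(plain rule)},\\
J_{ij}&=\{k:0<|k-i|<|j-i|\}&&\text{(mirrored rule)},
\end{aligned}$$
and put $m_{ij}=|J_{ij}|$. There is an *arc* $i\to j$ if $V_i<V_j$ and no $k\in J_{ij}$ has $V_k\in(V_i,V_j)$. Its *width* is $|i-j|$, and its *height* is the difference between the ranks of $V_j$ and $V_i$. When $c\equiv1$, the arc has probability $1/(m_{ij}+2)$. For $g>0$, set
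$$T_n(g)=\frac1n\sum_{|i-j|\ge g}\left(\frac1{m_{ij}+2}-\mathbf 1_{[i\to j]}\right).$$

Under the plain rule, each LNN pair gives exactly one arc. With $H_n$ the harmonic number, this yields
$$\bar L_n=4\left[(1+1/n)H_n-2\right]-2T_n(1).\tag{1}$$

Under the mirrored rule, for all $j$ and $G\ge 1$,
$$\text{at most two arcs with width in }[G,2G)\text{ end at }j.\tag{2}$$
Indeed, suppose two of them start at $i$ and $i'$ on the same side of $j$. Then $|i-i'|<G$, so $i'\in J_{ij}$ and $i\in J_{i'j}$. The higher of the two points then destroys the arc of the lower one.

Given $a\in(0,1]$, we call an arc *wide* if its width is at least $an$, and *narrow* otherwise.

### 2.2 Wide arcs

The wide arcs produce the information term. Let $\nu_y$ be the law with density $c(\cdot,y)$. Let $J(x,x')$ be the open interval between $x$ and $x'$ (plain rule), or the one with centre $x$ and radius $|x'-x|$ (mirrored rule). Define
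$$\Lambda(a)=\int_0^1\iint_{|x-x'|\ge a}\frac{\nu_y(dx)\,\nu_y(dx')}{\nu_y(J(x,x'))}\,dy .$$
Let $\Lambda^0(a)$ be its value for $c\equiv1$, and put $\Theta=\Lambda^0-\Lambda$. By Riemann sums, $n^{-1}\sum_{|i-j|\ge an}(m_{ij}+2)^{-1}\to\Lambda^0(a)$. Let $\sigma=2$ for the plain rule and $\sigma=1$ for the mirrored rule.

**Lemma 2.1** *(i) The function $\Lambda$ is finite and continuous on $(0,1]$. Moreover $\Theta(a)\le\sigma I$, and $\Theta(a)\to\sigma I$ as $a\to0$.*

*(ii) Let $N_{n,r}(a)$ count the wide arcs of height at most $r$. Then $N_{n,r}(a)/n$ converges almost surely and in $L_1$ to a constant $\Lambda_r(a)$, and $\Lambda_r(a)\uparrow\Lambda(a)$ as $r\to\infty$.*

*(iii) We have $T_n(an)\to\Theta(a)$ almost surely and in $L_1$ under the mirrored rule, and in $L_1$ under the plain rule if $c\ge c_0>0$.*

**Proof of Lemma 2.1** (i) Integrate first in $x'$. As $\nu_y$ has no atoms, the mirrored rule gives
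$$\Lambda(a)=-\mathbb E\log\nu_V(U-a,U+a).$$
Since $\nu_V(0,U)$ and $\nu_V(U,1)$ are uniform random variables, the plain rule gives
$$\Lambda(a)=-2-\mathbb E\log\nu_V(U-a,U)-\mathbb E\log\nu_V(U,U+a).$$
Cutting $[0,1]$ into $\lceil1/a\rceil$ intervals of length at most $a$ shows that
$$\mathbb P\big(\nu_V(U,U+a)\le t\big)\le 2t/a,\tag{3}$$
and likewise on the left of $U$. Hence $\Lambda$ is finite, and it is continuous by dominated convergence.

It follows that $\Theta(a)$ is a sum of $\sigma$ terms of the form $\mathbb E\log c_a(U,V)$. Here $c_a(x,y)$ is the mean of $c(\cdot,y)$ over the intersection of $[0,1]$ with $(x-a,x+a)$, $(x-a,x)$ or $(x,x+a)$. Each $c_a(x,\cdot)$ is a probability density, so each term is at most $I$ by Jensen's inequality. Also, $c_a\to c$ almost everywhere as $a\to0$, and $\mathbb P(c_a(U,V)\le t)\le4t$ by (3). The negative parts of $\log c_a(U,V)$ are thus uniformly integrable, and Fatou's lemma shows that each term tends to $I$.

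(ii) As in [8], we use the fact that consecutive observations in the vertical order act as conditionally independent copies. Let $\xi_1,\dots,\xi_n$ be the horizontal ranks, divided by $n$ and listed by increasing value of $V$. We claim that, almost surely, the empirical law of the vectors $(\xi_k,\xi_{k-1},\dots,\xi_{k-r})$ converges weakly to $\int\nu_y^{\otimes(r+1)}dy$.

By the Glivenko–Cantelli theorem, we may replace the ranks by the $U$-values. The empirical mean of a bounded test function then moves by $O(r/n)$ when one observation is changed. By McDiarmid's inequality, it is enough to treat its expectation. Given the order statistics $V_{(k)}$, the $U$-values are independent with densities $c(\cdot,V_{(k)})$. For fixed $s$ and any continuous $c'$,
$$\mathbb E\,\frac1n\sum_{k>s}\|c(\cdot,V_{(k)})-c(\cdot,V_{(k-s)})\|_1\le2\|c-c'\|_1+o(1).$$
Since $\|c-c'\|_1$ can be made arbitrarily small, the claim follows.

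The number of wide arcs of height at most $r$ that end at the $k$-th lowest point is a bounded, almost everywhere continuous function of $(\xi_k,\dots,\xi_{k-r})$. So (ii) holds, with $\Lambda_r$ obtained from $\Lambda$ by replacing $1/\nu_y(J)$ with $\sum_{s=0}^{r-1}(1-\nu_y(J))^s$.

(iii) It remains to discard the wide arcs of height larger than $r$. If one of them ends at the $k$-th lowest point, then one of the intervals $(\xi_k-a,\xi_k)$ and $(\xi_k,\xi_k+a)$ contains none of $\xi_{k-1},\dots,\xi_{k-r}$. The limiting proportion of such $k$ is at most
$$\mathbb E(1-\nu_V(U-a,U))^r+\mathbb E(1-\nu_V(U,U+a))^r,$$
which tends to $0$ as $r\to\infty$, by (3). Under the mirrored rule, (2) bounds the number of wide arcs ending at any point by a constant depending only on $a$. This settles that case.

Under the plain rule, outside an event of exponentially small probability, every wide arc has $|U_i-U_j|\ge a/2$. Conditioning on the $V_{(k)}$, we see that the expected number of wide arcs higher than $r$ is at most $n\sum_{s\ge r}(1-c_0a/2)^s+o(1)$. ■

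### 2.3 Narrow arcs

Assume now that $I<\infty$. We show that the narrow arcs, apart from an exceptional family, are as numerous as under independence. Call nonnegative variables $Z_n(a)$ *negligible* if there is a deterministic $\varepsilon(a)$, tending to $0$ with $a$, such that $\limsup_nZ_n(a)\le\varepsilon(a)$ almost surely and $\limsup_n\mathbb EZ_n(a)\le\varepsilon(a)$.

We condition on $\mathbf U=(U_1,\dots,U_n)$. The $V_k$ are then independent with densities $p_k=c(U_k,\cdot)$. For integers $k\notin\{1,\dots,n\}$, set $p_k\equiv1$.

*Blocks.* Let $G$ run over the powers of two in $[1,an]$, and let $W_0$ be $64$ times the largest of them. We use two shifted dyadic grids on $\mathbb Z$, a standard device in harmonic analysis. Their *blocks* are the intervals $[t+l2^s,t+(l+1)2^s)$ with $2^s\le W_0$. For the first grid $t=0$, and for the second $t=1+4+\dots+4^R$, where $4^R\ge W_0$. The *top blocks* are those of length $W_0$ that meet $\{1,\dots,n\}$. In each grid we keep only the blocks contained in a top block.

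At any length $W\ge4$, the cut points of the two grids are at least $W/4$ apart. For each $G$, partition $\{1,\dots,n\}$ into intervals $Q$ of length $G$, the last one possibly shorter. To $(G,Q)$ we can attach a block $B$ of length $W=64G$ containing all integers within distance $4G$ of $Q$. The pairs $(i,j)$ with $i\in Q$ and $G\le|i-j|<2G$ are attached to the same block. No block is attached to more than $64$ intervals $Q$.

For a block $B$ of length $W$, put
$$p_B=\frac1W\sum_{k\in B}p_k,\qquad \pi_k(y)=\frac{p_k(y)}{Wp_B(y)},\qquad\delta_k(y)=\pi_k(y)-\frac1W\qquad(k\in B),$$
with $\pi_k=1/W$ where $p_B=0$. Let $P_B$ be the law with density $p_B$. Note that $\pi(y)$ is a probability vector on $B$.

*The defect.* For a vector $h$ on $B$, write $h(A)=\sum_{k\in A}h_k$. Write $\|h\|_{(s)}^2=\sum_Ah(A)^2$, the sum running over the $2^s$ sub-blocks of depth $s$, that is, of length $W2^{-s}$. We measure the distance from $\pi$ to the uniform vector by
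$$\eta(\pi)=\min_{\delta=b+h}\Big(\|b\|_1+\sum_{s}2^{s/2}\|h\|_{(s)}^2\Big),$$
and we set $\varepsilon_B=W\int\eta(\pi(y))P_B(dy)$.

The defect has two properties. First, by Lemma 5.1, if $\Omega\subset B^2$ is a Boolean combination of a bounded number of linear inequalities, then for any two probability vectors $\pi,\pi'$,
$$\Big|\sum_{(k,l)\in\Omega}\delta_k\delta'_l\Big|\le C\big(\eta(\pi)+\eta(\pi')\big).\tag{4}$$
In particular, $\sum_k\delta_k^2\le C\eta(\pi)$, and $\delta(A)^2\le C\eta(\pi)$ for every interval $A$. Second, Lemma 5.2, applied to $w_k=p_k(y)$ and integrated in $y$, gives
$$\sum_B\varepsilon_B\le C\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{B\text{ top}}\ \sum_{k\in B}\int p_k\log\frac{p_k}{p_B}.\tag{5}$$
By Lemma 5.4, $\mathcal E/n$ is negligible.

*Holes.* For $W\ge128$, let $\mathcal H_B$ be the set of $y$ such that $\pi(y)$ gives mass less than $2^{-8}$ to some sub-block of depth $7$. For $W<128$, let $\mathcal H_B=\emptyset$. Call an interval $(y,y')$ *irregular* if more than half of its $P_B$-measure lies in $\mathcal H_B$, and let $E_B$ be the set of endpoints of irregular intervals.

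By (4), $\eta(\pi(y))\ge\kappa$ on $\mathcal H_B$. The Hardy–Littlewood maximal inequality on the line gives $P_B(E_B)\le4P_B(\mathcal H_B)$. Therefore
$$\sum_B|B|\,\big(P_B(\mathcal H_B)+P_B(E_B)\big)\le C\mathcal E.\tag{6}$$

A narrow arc $i\to j$ is *irregular* if $(V_i,V_j)$ is irregular for the attached block, and *regular* otherwise. Let $S_n(a)$ be the number of irregular narrow arcs, and let $R_n(g)$ be the number of regular arcs of width less than $g$.

**Lemma 2.2** *If $I<\infty$, then under either rule*
$$D_n(a)=\frac1n\max_{g\le an}\Big|R_n(g)-\sum_{0<|i-j|<g}\frac1{m_{ij}+2}\Big|$$
*is negligible.*

**Proof of Lemma 2.2** Fix $g$, a couple $(G,Q)$ and its block $B$. Let $\mathcal A$ be the set of pairs $(i,j)$ with $i\in Q$ and $G\le|i-j|<\min(2G,g)$. We first prove that
$$\Big|\sum_{(i,j)\in\mathcal A}\Big(\mathbb P(i\to j\text{ is a regular arc}\mid\mathbf U)-\frac1{m_{ij}+2}\Big)\Big|\le C\varepsilon_B+CW^{1/3}\varepsilon_B^{1/6}.\tag{7}$$

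Apply the distribution function of $P_B$ to the vertical coordinate. Then $P_B$ becomes Lebesgue measure, and $V_k$ has density $W\pi_k$. Write $\eta(y)$ for $\eta(\pi(y))$. For $y<y'$, let $u=y'-y$, let $\bar\eta$ be the mean of $\eta$ on $(y,y')$, and let
$$t_k=W\int_y^{y'}\pi_k=u+\Delta_k,\qquad \Delta_k=W\int_y^{y'}\delta_k .$$
With $J=J_{ij}$ and $m=m_{ij}\ge G-1$, the probability in (7) equals
$$W^2\iint_{(y,y')\text{ regular}}\pi_i(y)\pi_j(y')\prod_{k\in J}(1-t_k)\,dy\,dy'.\tag{8}$$

If $G\ge2$, then $J$ contains $G-1$ consecutive integers. It therefore contains a sub-block of length $G/2$, which has depth $7$. Consequently
$$\sum_{k\in J}t_k\ge2^{-8}W\,|(y,y')\setminus\mathcal H_B|,\tag{9}$$
and this is at least $2^{-9}Wu$ on regular intervals. If $G=1$, then $Wu\le64$, and the factors $e^{-\kappa Wu}$ below only affect the constants.

*Linearization.* Let $A_{ij}=(1-u)^m-(1-u)^{m-1}\sum_{k\in J}\Delta_k$. The set $J$ is a union of at most two intervals. So (4) and the Cauchy–Schwarz inequality give
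$$\Big(\sum_{k\in J}\Delta_k\Big)^2+\sum_{k\in J}\Delta_k^2\le C(Wu)^2\bar\eta .$$
By Lemma 5.3 and (9), on regular intervals,
$$\Big|\prod_{k\in J}(1-t_k)-A_{ij}\Big|\le Ce^{-\kappa Wu}\bar\eta .$$
On irregular intervals we have $\bar\eta\ge\kappa$, and so $|A_{ij}|\le Ce^{-\kappa Wu}\bar\eta$. Moreover $\sum_{i,j}\pi_i(y)\pi_j(y')\le1$, and
$$W^2\iint_{y<y'}e^{-\kappa Wu}\big(\eta(y)+\eta(y')+\bar\eta\big)\,dy\,dy'\le C\varepsilon_B.\tag{10}$$
At a total cost of $C\varepsilon_B$, we may thus replace (8) by $W^2\iint_{y<y'}\pi_i(y)\pi_j(y')A_{ij}$. We expand this expression by degree in $\delta$.

*Degree zero.* This term is $\iint_{y<y'}(1-u)^m=1/(m+2)$.

*Degree one.* Since $\int\delta_k=0$ for all $k$, direct integration gives
$$-\frac W{m+1}\int\big[\delta_i(z)z^{m+1}+\delta_j(z)(1-z)^{m+1}\big]dz+\sum_{k\in J}\frac W{m(m+1)}\int\delta_k(z)\big[z^{m+1}+(1-z)^{m+1}\big]dz .$$
The sum over $\mathcal A$ is at most $CW\int\|\delta(z)\|_1\,[z^G+(1-z)^G]\,dz$ in absolute value. By (4), $\|\delta\|_1\le\min(2,C\sqrt{W\eta})$. The sum is therefore bounded by
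$$C\min(1,W\varepsilon_B^{1/2})\le CW^{1/3}\varepsilon_B^{1/6}.$$

*Higher degrees.* The remaining integrand is
$$W^2(1-u)^m\delta_i(y)\delta_j(y')-W^3(1-u)^{m-1}\int_y^{y'}\sum_{k\in J}\delta_k(z)\Big[\delta_i(y)\pi_j(y')+\frac1W\delta_j(y')\Big]dz .$$
Use $(1-u)^{m}=\sum_{l}u(1-u)^l\,\mathbf 1_{[m\le l]}$, and the same formula for $m-1$ when $m\ge1$. Since $m\ge G-1$, the relevant values of $l$ have total weight at most $Ce^{-\kappa Wu}$.

The conditions $(i,j)\in\mathcal A$, $m_{ij}\le l$ and $k\in J_{ij}$ are Boolean combinations of a bounded number of linear inequalities in $(i,j,k)$. So (4) applies to the first term in the variables $(i,j)$. It applies to the first half of the second term in $(i,k)$ for fixed $j$, and to the other half in $(j,k)$ for fixed $i$. The fixed variable is then summed with weights $\pi_j(y')$ or $1/W$, whose total is at most one. The sum over $\mathcal A$ is thus at most $CW^2e^{-\kappa Wu}(\eta(y)+\eta(y')+\bar\eta)$ in absolute value. With (10), this proves (7).

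Now add (7) over all $(G,Q)$. We have $\sum_{G,Q}W^{2/5}\le Cn$. By Hölder's inequality and (5), uniformly in $g\le an$,
$$\Big|\mathbb E[R_n(g)\mid\mathbf U]-\sum_{0<|i-j|<g}\frac1{m_{ij}+2}\Big|\le C\mathcal E+Cn^{5/6}\mathcal E^{1/6}.$$
Lemmas 5.4 and 5.5 complete the proof. ■

### 2.4 Proofs of the results

**Proof of Theorem 2.1** We use the plain rule.

(i) We may assume $I<\infty$. Ignoring the irregular narrow arcs and the wide arcs higher than $r$, we get
$$T_n(1)\le D_n(a)+\Lambda^0(a)-N_{n,r}(a)/n+o(1).\tag{11}$$
Let $n\to\infty$, then $r\to\infty$, then $a\to0$ along a sequence. Lemmas 2.1 and 2.2 give $\limsup T_n(1)\le2I$ almost surely, and (1) concludes.

(ii) Here $I<\infty$, and $|T_n(1)-T_n(an)|\le D_n(a)+S_n(a)/n$. By (1) and the same lemmas, it suffices to show that
$$\lim_{a\to0}\limsup_{n\to\infty}\mathbb ES_n(a)/n=0.\tag{12}$$
Constants may now depend on $c_0$ and $q$. Condition on $\mathbf U$, and fix $(G,Q)$ with $G\ge2$ and its block $B$.

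Consider first the irregular arcs with $V_i\notin\mathcal H_B$. In the coordinates used in (8), inequality (9) bounds their expected number by
$$W^2\int_{E_B}\int_{y<y',\ y\notin\mathcal H_B}\exp\big(-2^{-8}W|(y,y')\setminus\mathcal H_B|\big)\,dy\,dy'\le2^8\,WP_B(E_B).$$
The same bound holds for those with $V_j\notin\mathcal H_B$. By (6), all these arcs contribute at most $C\mathcal E$.

Now return to the original coordinates, and consider arcs with both $V_i$ and $V_j$ in $\mathcal H_B$. Charge each one to an endpoint $k$ at which $p_k(V_k)$ is largest. Given $V_k=y$, put $\rho=p_k(y)$. We bound the number of charged arcs whose other endpoint lies above and to the right. The other three quadrants are identical.

Let $y+\ell$ be the lowest $V_l>y$ with $k<l<k+G$, or $1$ if there is none. Since $p_l\ge c_0$, we have $\mathbb E[G\ell]\le1/c_0$. The other endpoints $l$ satisfy
$$k+G\le l<k+2G,\qquad V_l\in(y,y+\ell),\qquad p_l(V_l)\le\rho,$$
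and their values $V_l$ decrease with $l$. We use the first moment bound for monotone subsequences (Hammersley [12]). Given $\ell$, the probability of finding $s$ such points is at most
$$\binom Gs\frac{(\rho\ell)^s}{s!}\le\Big(\frac{e\sqrt{\rho G\ell}}s\Big)^{2s}.$$
The expected charge is thus at most $C\,\mathbb E(1+\sqrt{\rho G\ell})\le C\sqrt\rho$. Let $K_k(y)$ be the number of blocks $B\ni k$ with $y\in\mathcal H_B$. We have shown that
$$\mathbb E[S_n(a)\mid\mathbf U]\le C\mathcal E+C\sum_{k=1}^n\int p_k^{3/2}K_k .\tag{13}$$

By (6), $\sum_k\int p_kK_k\le C\mathcal E$. We also need higher moments of $K_k$. The average of $\sqrt{p_A(y)}$ over the sub-blocks $A$ of depth $7$ of $B$ is at most $\sqrt{p_B(y)}$. When $y\in\mathcal H_B$, one of these sub-blocks has $p_A(y)<p_B(y)/2$. The average is then at most $\lambda\sqrt{p_B(y)}$, for an absolute constant $\lambda<1$.

Split $K_k$ into $14$ terms, according to the grid and to $\log_2|B|$ modulo $7$. For each such term $K_k'$ and each top block $B$ of its grid, induction over the tree gives
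$$\sum_{k\in B}\sqrt{p_k}\,\lambda^{-K'_k}\le|B|\sqrt{p_B}.$$
Since $\int\sqrt{p_B}\le1$, it follows that $\sum_{k=1}^n\int\sqrt{p_k}\,K_k^s\le C_sn$ for every $s\ge1$.

Choose $s$ so large that $\beta=q(1-1/s)+1/(2s)-3/2$ is positive. For any $M>1$, separating the cases $p\le M$ and $p>M$ and using Young's inequality,
$$p^{3/2}K\le\sqrt M\,pK+M^{-\beta}\big(p^q+\sqrt p\,K^s\big).$$
Inserting this in (13) gives
$$\mathbb ES_n(a)\le C\sqrt M\,\mathbb E\mathcal E+CM^{-\beta}n\Big(1+\iint c^q\Big).$$
Divide by $n$, and let $n\to\infty$, $a\to0$ and $M\to\infty$, in this order. This proves (12). ■

**Proof of Proposition 2.1** (i) Let $c(x,y)=2$ if the fractional part of $x+y$ is less than $1/2$, and $c(x,y)=0$ otherwise. Consider pairs of points such that
$$\tfrac12-n^{-1/2}<x+y<\tfrac12,\qquad1<x'+y'<1+n^{-1/2},\qquad x'-x\ge\tfrac18,\qquad y'-y\ge\tfrac18 .$$
Such pairs have probability at least $\kappa/n$, and span rectangles of mass at most $2/n$. They give at least $\kappa n$ arcs on average. Outside an event of exponentially small probability, these arcs have width and height at least $n/10$. For $a<1/10$ and $n$ large, they are therefore among the arcs ignored in (11). Restoring them and taking expectations yields $\limsup\mathbb ET_n(1)\le2I-\kappa$.

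(ii) For large integers $t$, let $N=4^t$, $K=t^22^t$ and $w_t=K/N$. Take the $N$ grid squares of side $1/N$ that lie along the line $y=x+2^{-t}$ modulo $1$. Let $c_t$ vanish off these squares. On each of them, in local coordinates $(u,v)\in[0,1]^2$, let $c_t=NK$ if the fractional part of $2(u+v)$ is less than $1/K$, and $c_t=0$ otherwise.

The $c_t$ are copula densities, and squares belonging to different $t\ge3$ are disjoint. Choose $t_0\ge3$ with $\sum_{t\ge t_0}w_t\le1/2$, and put
$$c=1+\sum_{t\ge t_0}w_t(c_t-1).$$
Then $c\ge1/2$. Since $\iint(w_tc_t)^q=w_tK^{2q-2}$ decays exponentially in $t$ when $q<3/2$, we have $c\in L^q$ for these $q$.

Take $n=N^2$. In one of the squares, $n$ times the law of $(U,V)$ has local density at most $1$ off the strips, and between $K^2$ and $K^2+1$ on them. Consider a point of the strip along $u+v=1/2$, and a point of the strip along $u+v=1$ that dominates it. Their rectangle meets the strips in two triangles with legs at most $1/(2K)$, so it has probability at most $2/n$. Each square contains on average at least $\kappa K^2$ such pairs. Hence $\mathbb E\bar L_n\ge\kappa NK^2/n=\kappa t^4$, while $\log n=t\log16$. ■

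## 3 LNN estimation of mutual information

From now on $J_{ij}$ is the mirrored window. Call the $j$-th observation a *mirrored LNN* of the $i$-th if no $k\in J_{ij}$ has $V_k$ between $V_i$ and $V_j$. In the plot of the ranks, this says that two open rectangles are empty: the one spanned by the two points, and its reflection in the vertical line through the $i$-th point. A similar folding about the query point, in all coordinates, defines the dynamic skyline of Papadias et al. [15].

Let $\bar M_n$ be the average number of mirrored LNN per observation, and set
$$I_n(g)=\frac1n\sum_{|i-j|\ge g}\Big(\frac1{m_{ij}+2}-\frac12\mathbf 1_{[j\text{ is a mirrored LNN of }i]}\Big).$$
Our estimates are $I_n=I_n(1)$ and $I_n^+=\max_{1\le g\le n}I_n(g)$.

With $s=\min(i-1,n-i)$, one has $\sum_{j\ne i}(m_{ij}+2)^{-1}=H_n+H_s-H_{2s+1}$. Therefore, up to a deterministic term that tends to $0$,
$$I_n=\log(n/2)+\gamma-\bar M_n/2 .$$
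Both estimates are free of parameters and invariant under strictly monotone transformations of either coordinate. Under independence their laws depend only on $n$, and $\mathbb EI_n=0$ exactly.

**Theorem 3.1 (Strong consistency)** *If $I<\infty$, then $I_n\to I$ almost surely and in $L_1$. Moreover, $I_n^+\to I$ almost surely for every copula density, whether or not $I$ is finite.*

Since no smoothness is required, the theorem is not confined to the plane.

**Corollary 3.1** *Let $Z$ and $Z'$ take values in standard Borel spaces and have finite mutual information. Rank $n$ independent copies of $(Z,Z')$ through any fixed Borel injections of the two spaces into $\mathbb R$, breaking ties at random and independently in each coordinate. Then $I_n$ converges almost surely to the mutual information of $Z$ and $Z'$.*

**Proof of Theorem 3.1** The statistic $I_n(g)$ is the mean of $T_n(g)$ and of its analogue for $(U,1-V)$. The two have the same function $\Theta$, so it is enough to study $T_n(g)$.

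Suppose that $I<\infty$. By (2),
$$S_n(a)\le2\sum_{j=1}^n\ \sum_{B\ni j}\mathbf 1_{[V_j\in E_B]}.$$
Given $\mathbf U$, the inner sums are independent and bounded by $C\log n$. By (6), their total has conditional mean at most $C\mathcal E$. Hoeffding's inequality and Lemma 5.4 then show that $S_n(a)/n$ is negligible. By Lemma 2.2, so is
$$\sup_{g\le an}|T_n(g)-T_n(an)|\le2D_n(a)+S_n(a)/n.\tag{14}$$
Together with Lemma 2.1 (i) and (iii), this gives $T_n(1)\to I$ almost surely and in $L_1$.

The function $b\mapsto T_n(bn)$ is a difference of two monotone functions with continuous limits. It therefore converges to $\Theta$ uniformly on $[a,1]$, almost surely. In view of (14),
$$\max_{1\le g\le n}|T_n(g)-\Theta(g/n)|\to0\quad\text{almost surely}.$$
Since $\Theta\le I$ and $\Theta(0+)=I$, we obtain $I_n^+\to I$.

Finally, if $I=\infty$, Lemma 2.1 gives $\liminf I_n^+\ge\Theta(a)$ almost surely for each $a$, and $\Theta(a)\to\infty$ as $a\to0$. ■

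**Proof of Corollary 3.1** Borel injections preserve mutual information, so we may take $Z$ and $Z'$ real. Let $F$ be the distribution function of $Z$, and put $U=F(Z-)+\zeta\,(F(Z)-F(Z-))$, with $\zeta$ an independent uniform variable. Define $V$ from $Z'$ in the same way, with a second independent uniform variable. Ranking by $U$ and $V$ amounts to breaking ties at random.

The variables $U$ and $V$ are uniform, and they determine $Z$ and $Z'$ almost surely. By the data processing inequality, used in both directions, $(U,V)$ has the same mutual information as $(Z,Z')$. As this is finite, $(U,V)$ has a density, and Theorem 3.1 applies. ■

**Remark** For a Gaussian pair with correlation $\rho\in(-1,1)$, the theorem reads
$$\bar M_n=2\log(n/2)+2\gamma+\log(1-\rho^2)+o(1)\quad\text{almost surely}.$$

## 4 The number of LNN in higher dimensions

Let $f_{-j}$ be the density of the vector $\mathbf X_{-j}$ obtained by deleting the $j$-th coordinate of $\mathbf X$. The *dual total correlation* of Han [13] is
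$$D=(d-1)\,\mathbb E\log f(\mathbf X)-\sum_{j=1}^d\mathbb E\log f_{-j}(\mathbf X_{-j}).$$
It is nonnegative, vanishes exactly when the coordinates are independent, and equals $I$ when $d=2$.

**Theorem 4.1** *Let $f$ be a density on $[0,1]^d$ that is bounded away from zero and Hölder continuous of order $\alpha\in(0,1]$. Then*
$$\mathbb E\bar L_n=2^d\left[\frac{(\log n)^{d-1}}{(d-1)!}+(\gamma-d-D)\frac{(\log n)^{d-2}}{(d-2)!}\right]+\mathcal O(\rho_n),$$
*where $\rho_n=n^{-\alpha/2}\log n$ if $d=2$, and $\rho_n=(\log n)^{d-3}$ if $d\ge3$. The variance of $\bar L_n$ is $\mathcal O((\log n)^{4d}/n)$.*

Thus the plain count gives a consistent estimate of $D$. For positive Lipschitz densities on the square, it estimates $I$ at the rate $n^{-1/2}$, up to logarithms.

**Proof of Theorem 4.1** Replacing $n-1$ by $n$ does not affect the expansion, so we compute $\mathbb EL_n(\mathbf X)$. It suffices to treat the positive orthant, since reflections preserve $D$.

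Fix $\mathbf x$, and let $b_j=1-x_j$ and $\Pi(\mathbf a)=a_1\cdots a_d$. Let $\psi(\mathbf a)$ be the mean of $f$ on the box $[\mathbf x,\mathbf x+\mathbf a]$, extended by continuity to degenerate boxes. The expected number of LNN of $\mathbf x$ in the orthant is
$$n\int_{[\mathbf 0,\mathbf b]}f(\mathbf x+\mathbf a)\big(1-\Pi(\mathbf a)\psi(\mathbf a)\big)^{n-1}d\mathbf a .$$
We have $|(1-t)^{n-1}-e^{-nt}|\le Cn^{-1}e^{-nt/2}$ on $[0,1]$. At a cost of $\mathcal O((\log n)^{d-1}/n)$, we may thus replace this expression by $\int\Gamma(\mathbf a,\mathbf a)\,d\mathbf a$, where
$$\Gamma(\mathbf a,\mathbf a')=nf(\mathbf x+\mathbf a')\,e^{-n\Pi(\mathbf a)\psi(\mathbf a')}.$$

In its second argument, $\Gamma$ is Hölder with constant $Cne^{-\kappa n\Pi(\mathbf a)}$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. If $a_j$ is the largest coordinate of $\mathbf a$, compare $\mathbf a$ with $a_j\mathbf e_j$, and each other $a_l\mathbf e_l$ with $\mathbf 0$. This gives
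$$\Big|\Gamma(\mathbf a,\mathbf a)-\sum_j\Gamma(\mathbf a,a_j\mathbf e_j)+(d-1)\Gamma(\mathbf a,\mathbf 0)\Big|\le Cne^{-\kappa n\Pi(\mathbf a)}\sum_{j<l}(a_ja_l)^{\alpha/2}.\tag{15}$$

For a standard exponential variable $\zeta$, define
$$\Psi_d(w)=w\int_{[0,1]^d}e^{-w\Pi(\mathbf a)}d\mathbf a=\frac{\mathbb E\,(\log(w/\zeta))_+^{d-1}}{(d-1)!}.$$
The right side of (15) has integral $\mathcal O(\rho_n)$. For $d=2$, this follows from $t^{\alpha/2}e^{-\kappa nt/2}\le Cn^{-\alpha/2}$. For $d\ge3$, first integrate $ne^{-\kappa n\Pi(\mathbf a)}$ over the coordinates other than $j$ and $l$, which gives at most $C(\log n)^{d-3}/(a_ja_l)$.

Let $F_j=\int_0^{b_j}f(\mathbf x+t\mathbf e_j)\,dt$. The substitution $t=a_j\psi(a_j\mathbf e_j)$ gives
$$\int\Gamma(\mathbf a,a_j\mathbf e_j)\,d\mathbf a=\Psi_d(nZ_j),\qquad Z_j=F_j\,\Pi(\mathbf b)/b_j .$$
Also $\int\Gamma(\mathbf a,\mathbf 0)\,d\mathbf a=\Psi_d(nZ_0)$, with $Z_0=f(\mathbf x)\Pi(\mathbf b)$.

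Now take $\mathbf x=\mathbf X$. Each $Z_j$ is within constant factors of $\Pi(\mathbf b)$, so it is bounded and $\mathbb EZ_j^{-1/2}<\infty$. Dropping the positive part in $\mathbb E\Psi_d(nZ_j)$ therefore costs $\mathcal O(n^{-1/2})$. Since $\mathbb E\log\zeta=-\gamma$, the binomial formula yields
$$\mathbb E\Psi_d(nZ_j)=\frac{(\log n)^{d-1}}{(d-1)!}+(\gamma+\mathbb E\log Z_j)\frac{(\log n)^{d-2}}{(d-2)!}+\mathcal O(\rho_n).$$
The ratio $F_j/f_{-j}(\mathbf X_{-j})$ is a continuous conditional survival function evaluated at its own variable, so it is uniform. Hence
$$\sum_{j=1}^d\mathbb E\log Z_j-(d-1)\mathbb E\log Z_0=\sum_{j=1}^d\mathbb E\log F_j-(d-1)\mathbb E\log f(\mathbf X)=-d-D,$$
which proves the expansion.

We turn to the variance. A union bound over dyadic boxes shows that, with probability at least $1-n^{-4}$, every open box of the cube that avoids $\mathbf X_1,\dots,\mathbf X_{n-1}$ has volume at most $C\log n/n$. On this event, inserting $\mathbf X_n$ creates or destroys only LNN pairs whose points lie in
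$$\Big\{\mathbf z\in[0,1]^d:\prod_j|z_j-X_{nj}|\le C\log n/n\Big\}.$$
Given $\mathbf X_n$, the number of other observations in this set is binomial with mean $\mathcal O((\log n)^d)$. The change in the number of pairs thus has second moment $\mathcal O((\log n)^{4d})$, and the Efron–Stein inequality concludes. ■

## 5 Some technical lemmas

We keep the notation of section 2.3. The first two proofs use a Whitney decomposition and a Calderón–Zygmund stopping time, both classical tools (see Stein [17]).

**Lemma 5.1** *If $\Omega\subset B^2$ is a Boolean combination of $L$ linear inequalities, then (4) holds with a constant depending only on $L$.*

**Proof of Lemma 5.1** Let $\delta=b+h$ and $\delta'=b'+h'$ be optimal decompositions. The choice $b=\delta$ shows that $\eta\le2$. Hence $\|b\|_1\le2$ and $\|h\|_1\le4$. Replacing $\delta_k\delta'_l$ by $h_kh'_l$ therefore changes the sum by at most $2\|b\|_1+4\|b'\|_1$.

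Partition $\Omega$ into maximal squares $A\times A'$, where $A$ and $A'$ are sub-blocks of equal depth. The parent of such a square of depth $s\ge1$ is crossed by one of the $L$ boundary lines. So there are at most $C2^s$ squares of depth $s$. By the Cauchy–Schwarz inequality, they contribute at most $C2^{s/2}\|h\|_{(s)}\|h'\|_{(s)}$. Summing over $s$ gives (4). ■

**Lemma 5.2** *Let $w$ be a nonnegative vector on a block $B_0$, with mean $\bar w$. For each sub-block $B$, let $\pi^B$ be the restriction of $w$ to $B$, normalized to have mass one. Then, omitting the terms with $w(B)=0$,*
$$\sum_{B\subset B_0}w(B)\,\eta(\pi^B)\le C\sum_{k\in B_0}w_k\log\frac{w_k}{\bar w}.$$

**Proof of Lemma 5.2** Write the masses of the two halves of a block $A$ as $w(A)(1\pm\theta_A)/2$, with $\theta_A\ge0$. Set $\theta_A=0$ for singletons and for blocks of mass zero. Put $\Sigma=\sum_Aw(A)\theta_A^2$. The chain rule and Pinsker's inequality give $\Sigma\le2\sum_kw_k\log(w_k/\bar w)$. It is thus enough to bound the left side by $C\Sigma$.

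Fix $B$ and write $\pi=\pi^B$. Call a sub-block $A$ of depth $s$ *heavy* if $\pi(A)>2^{-3s/4}$, and let $O_B$ be the union of the heavy sub-blocks. Obtain $\tilde\pi$ from $\pi$ by spreading the mass evenly inside each maximal heavy sub-block. Take $b=\pi-\tilde\pi$ and $h=\tilde\pi-1/|B|$. Then $\|b\|_1\le2\pi(O_B)$.

By orthogonality of martingale differences,
$$2^s\|h\|_{(s)}^2=\sum_{r<s}2^r{\sum_A}'\pi(A)^2\theta_A^2\le\sum_{r<s}2^{r/4}\sum_{A\text{ of depth }r}\pi(A)\theta_A^2 ,$$
where $\sum'$ runs over the sub-blocks of depth $r$ contained in no heavy sub-block. Therefore
$$w(B)\sum_s2^{s/2}\|h\|_{(s)}^2\le C\sum_r2^{-r/4}\sum_{A\text{ of depth }r\text{ in }B}w(A)\theta_A^2 .$$
The sum of these bounds over $B$ is at most $C\Sigma$.

It remains to bound $\sum_Bw(O_B)$. Fix $k$, let $B_0\supset B_1\supset\cdots$ be the blocks containing it, and put $\theta_t=\theta_{B_t}$. If $k\in O_{B_t}$, then $\prod_{r=t}^{t+s-1}(1+\theta_r)>2^{s/4}$ for some $s\ge1$. On the range $t\le r<t+s$, this gives $\sum\theta_r>s/6$, and hence $\sum\theta_r^2>s/36$.

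Take the smallest such $t$ with its range, then the smallest such $t$ not yet covered, and so on. The ranges obtained are disjoint and cover all such $t$. So the number of such $t$ is at most $36\sum_r\theta_r^2$. Multiplying by $w_k$ and summing over $k$ gives $\sum_Bw(O_B)\le36\Sigma$. ■

**Lemma 5.3** *Let $m\ge1$, let $u,t_1,\dots,t_m\in[0,1]$, and put $\Delta_k=t_k-u$. Then*
$$\Big|\prod_k(1-t_k)-(1-u)^m+(1-u)^{m-1}\sum_k\Delta_k\Big|\le e^{2-\min(mu,\,\sum_kt_k)}\Big[\Big(\sum_k\Delta_k\Big)^2+\sum_k\Delta_k^2\Big].$$

**Proof of Lemma 5.3** The case $m=1$ is trivial. Otherwise, let $\bar t$ be the mean of the $t_k$, let $e_k=t_k-\bar t$, and put $\varphi(\theta)=\prod_k(1-\bar t-\theta e_k)$ for $\theta\in[0,1]$. Since $\sum e_k=0$,
$$\varphi'(\theta)=-\frac\theta m\sum_{k<l}(e_k-e_l)^2\prod_{r\ne k,l}(1-\bar t-\theta e_r).$$
Each product is at most $e^{2-m\bar t}$, and $\sum_{k<l}(e_k-e_l)^2=m\sum e_k^2\le m\sum\Delta_k^2$. This bounds $|\prod(1-t_k)-(1-\bar t)^m|$.

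Finally, expand $(1-\bar t)^m$ around $u$ by Taylor's formula. The second derivative of $(1-t)^m$ is at most $m^2e^{2-mt}$, and $m(\bar t-u)=\sum\Delta_k$. ■

**Lemma 5.4** *If $I<\infty$, then $\mathcal E/n$ is negligible.*

**Proof of Lemma 5.4** Given $\epsilon>0$, there is a positive continuous function $c'$ on $[0,1]^2$ with $\int c'(x,y)\,dy=1$ for all $x$ and $\iint c\log(c/c')\le\epsilon$. To construct it, clip $c$ to $[1/M,M]$ with $M$ large, approximate almost everywhere by continuous functions with values in that interval, and normalize in $y$. Let $\omega$ be the modulus of continuity of $\log c'$.

For a top block $B$, the density $p_B$ minimizes $p\mapsto\sum_{k\in B}\int p_k\log(p_k/p)$. Compare it with $p=c'(k_B/n,\cdot)$, for some $k_B\in B\cap\{1,\dots,n\}$. In each grid, at most $2W_0\le128an$ indices of top blocks lie outside $\{1,\dots,n\}$. Hence
$$\frac{\mathcal E}{2n}\le\frac1n\sum_{k=1}^n\int c(U_k,y)\log\frac{c(U_k,y)}{c'(U_k,y)}\,dy+\omega\Big(64a+\max_k|U_k-k/n|\Big)+128a\,\|\log c'\|_\infty .$$
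The first term converges, almost surely and in mean, to a number at most $\epsilon$. The maximum tends to $0$ almost surely. Let $a\to0$, and then $\epsilon\to0$. ■

**Lemma 5.5** *With probability $1-\mathcal O(n^{-3})$,*
$$\max_{g\le an}\big|R_n(g)-\mathbb E[R_n(g)\mid\mathbf U]\big|\le n^{2/3}.$$
*In particular, this maximum is $o(n)$ almost surely and in mean.*

**Proof of Lemma 5.5** Condition on $\mathbf U$, and let $K=\lceil\log^2n\rceil$. Call a pair $(i,j)$ with $V_i<V_j$ *crowded* if more than $K$ indices $l$ with $|l-i|\le2|j-i|$ have $V_l\in(V_i,V_j)$. All these indices belong to the attached block $B$.

Condition also on $V_i$ and $V_j$, and suppose that $(V_i,V_j)$ is regular, with $P_B$-measure $u$. If $Wu\ge K/6$, then $G\ge2$ for large $n$, and by (9) the arc has probability at most $e^{-\kappa K}$. If $Wu<K/6$, then the pair is crowded with probability at most $2^{-K}$, by Chernoff's bound. The expected number of crowded regular arcs is thus at most $n^2e^{-\kappa K}$. It suffices to treat the number $R_n'(g)$ of uncrowded regular arcs of width less than $g$.

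Move one $V_k$ from $y$ to $y^*$. Consider a pair of width in $[G,2G)$ that is counted in exactly one of the two configurations. Then $|i-k|<4G$. In the configuration where it is counted, the pair is uncrowded, and $[V_i,V_j]$ contains $y$ or $y^*$.

In a given configuration, there are few uncrowded pairs of such width with $|i-k|<4G$ and $V_i\le y\le V_j$. Indeed, the index $i$ lies in one of at most nine intervals $Q$, and it is one of the $K+2$ highest points of $Q$ that are not above $y$. For each $i$, there are at most $K+1$ choices of $j$. The same holds for $y^*$.

Summing over $G$, we find that $R'_n(g)$ changes by at most $CK^2\log n$. By McDiarmid's inequality, a deviation of $n^{2/3}/2$ has probability at most $2\exp(-\kappa n^{1/3}/\log^{10}n)$. A union bound over $g$ proves the first claim. The second follows from the Borel–Cantelli lemma and $R_n(g)\le n^2$. ■
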